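\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bx}{\mathbf x}
\newcommand{\bX}{\mathbf X}
\newcommand{\bi}{\mathbf i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dto}{\stackrel{\mathcal D}{\rightarrow}}
\newcommand{\deq}{\stackrel{\mathcal D}{=}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\title{Minimizers of convex $U$-processes with non-normal limits:\\ a convolution theorem, faster estimators and exceptional levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

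\begin{document}
\maketitle

\begin{abstract}
Let $m_n$ minimize a convex $U$-process on $\R^d$. We assume that the mean function is differentiable at its unique minimizer $m$, and that the kernel has a square-integrable local Lipschitz constant and a non-degenerate gradient. Suppose that $(m_n-m)/a_n$ converges in distribution to some $Y\not\equiv0$, with scalar $a_n$. We ask how much of this error is unavoidable. The limit carries an integer $k\le d$, which equals $d$ exactly when $Y$ is normal. If $(a_n)$ is not slowly varying, then $Y$ is the sum of a normal vector $G$ and an independent remainder. We construct an estimator with limit $G$ that uses $k$ but no other information about the distribution. No estimator that is regular along the same local alternatives as $m_n$ does better. In this sense $m_n$ is efficient if and only if it is asymptotically normal. If $k=0$ and the Lipschitz constant lies in $L^q$, $2\le q\le\infty$, the new estimator attains the rate that $m_n$ would have with $n^{2-2/q}$ observations. This exponent is minimax already for weighted medians on the line. Prior information on $k$ cannot be dispensed with altogether. Finally, the linear tilts of the kernel at which the assumptions hold and a limit with given $k$ occurs lie on countably many $k$-dimensional Lipschitz graphs.
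\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent observations with law $P$ on a measurable space $\mathcal X$. Fix a kernel $h:\mathcal X^l\times\R^d\to\R$ that is measurable and symmetric in $\bx\in\mathcal X^l$ and convex in $t\in\R^d$. Write $\bX=(X_1,\dots,X_l)$, and $\bX_\bi=(X_{i_1},\dots,X_{i_l})$ for $1\le i_1<\dots<i_l\le n$. The associated $U$-process and its mean function are
\[
U_n(t)=\binom nl^{-1}\sum_\bi\big[h(\bX_\bi,t)-h(\bX_\bi,0)\big],\qquad U(t)=\E\, U_n(t).
\]
We work under the following conditions.
\begin{itemize}
\item[(A0)] $h(\bX,t)-h(\bX,0)$ is integrable for every $t$.
\item[(A1)] $U$ has a unique minimizer $m$ and is differentiable at $m$.

The sum of the two one-sided derivatives of $h(\bX,\cdot)$ at $m$ in opposite coordinate directions is then non-negative with mean zero. Hence $g(\bX):=\nabla h(\bX,m)$ exists a.s., and $\E g(\bX)=0$.
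\item[(A2)] For some $\rho>0$, the Lipschitz constant $M$ of $h(\bX,\cdot)$ on $\{|t-m|\le\rho\}$ satisfies $\E M^2<\infty$.
\item[(A3)] With $\gamma(x):=-l\,\E g(x,X_2,\dots,X_l)$, the matrix $\Sigma:=\Cov\gamma(X_1)$ is positive definite.
\end{itemize}
Let $m_n$ be any random vector that minimizes $U_n$ with probability tending to one, and let $Z\sim\mathcal N(0,\Sigma)$. Our subject is the situation in which
\begin{equation}\label{conv}
\frac{m_n-m}{a_n}\dto Y,\qquad \Prob(Y\ne0)>0,
\end{equation}
for some real numbers $a_n>0$ and some $\R^d$-valued $Y$.

For $d=1$ this is the setting of Ferger \cite{Ferger}, where the uniqueness of $m$ is a consequence of \eqref{conv}. He proves that the law of $Y$ belongs to one of the four classes of Smirnov \cite{Smirnov}, and he describes the domains of attraction. All types but one are non-normal, and $a_n$ can be any negative power of $n$. These results describe the error of one particular estimator. They leave open whether that error is inherent in the estimation of $m$. To state our answer we first need the form of $Y$ in $\R^d$.

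Call $\psi:\R^d\to[0,\infty)$ a \emph{profile} if it is convex, not identically zero, and positively homogeneous of some degree $1+\beta\ge1$. By $\nabla\psi$ we mean the subgradient of least norm.

\begin{proposition}\label{structure}
Assume (A0)--(A3) and \eqref{conv}. There is exactly one finite convex function $\psi$ with $\psi(0)=0$ and $Y\deq\nabla\psi(Z)$. It is a profile, and $(a_n)$ is regularly varying with index $-\beta/2$.
\end{proposition}

For $d=1$, Smirnov's fourth class is the case $\beta=0$. Put
\[
L:=\{v\in\R^d:\ \partial_v\psi\text{ agrees a.e.\ with an affine function}\},\qquad k:=\dim L .
\]
We call $k$ the \emph{normal dimension} of the limit. For $v\in L$ let $Hv$ be the gradient of the affine function $\partial_v\psi$. Then $H:L\to\R^d$ is linear. Put $N:=\Sigma L^\perp$, and let $\pi_L,\pi_N$ be the projections belonging to $\R^d=L\oplus N$. Define
\[
G:=H\pi_LZ,\qquad Y_0:=\nabla\psi(\pi_NZ).
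\]

Efficiency has to be measured against local alternatives. For a bounded function $s$ with $\E s(X_1)=0$, let $dP_{n,s}=(1+s/\sqrt n)\,dP$, and let $m_{n,s}$ be a minimizer of the mean function under $P_{n,s}$. Let $\mathcal S$ be the set of those $s$ for which $(m_n-m_{n,s})/a_n\dto Y$ under $P_{n,s}$. These are exactly the alternatives under which the limit theorem \eqref{conv} persists. An estimator $T_n$ is \emph{regular along $\mathcal S$} if, under $P_{n,s}$, the law of $(T_n-m_{n,s})/a_n$ converges to one and the same probability law for all $s\in\mathcal S$. By definition $m_n$ is such an estimator.

\begin{theorem}\label{main}
Assume (A0)--(A3) and \eqref{conv}, and suppose that $(a_n)$ is not slowly varying, i.e.\ $\beta>0$. Let $\hat m_n$ be the estimator that is constructed in Section~\ref{sec:proof} from the data, the kernel and the number $k$.
\begin{itemize}
\item[(1)] $G$ is centered normal and independent of $Y_0$, and $Y\deq G+Y_0$. One has $G=0$ unless $\beta=1$. Moreover,
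\[
Y\text{ is normal}\iff k=d\iff Y_0\text{ is a.s.\ constant}.
\]
\item[(2)] $\displaystyle\Big(\frac{\hat m_n-m}{a_n},\ \frac{m_n-\hat m_n}{a_n}\Big)\dto(G,Y_0)$.
\item[(3)] $\mathcal S=\{s:\E[s(X_1)\gamma(X_1)]\in L\}$, and $\hat m_n$ is regular along $\mathcal S$. The limit law of any estimator that is regular along $\mathcal S$ is the convolution of the law of $G$ with a probability measure.
\end{itemize}
\end{theorem}

Here and below, degenerate normal laws count as normal. The theorem says that the efficient limit is always normal, and that the non-normal part of the error of $m_n$ can be read off the sample and subtracted. In particular, whenever the rate is a negative power of $n$ other than $n^{-1/2}$, we have $\hat m_n-m=o_P(a_n)$.

The mechanism is as follows. The sampling error of the gradient, which produces $Z$, only \emph{translates} the convex conjugate of $U_n$. The \emph{shape} of the conjugate is observed far more precisely. In every direction in which the shape is not translation invariant, the translation can be recovered and undone.

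Three further results complete the picture.
\begin{itemize}
\item If $k=0$ and $M\in L^q$, the error of $\hat m_n$ is of order at most $a_{\lceil n^{2-2/q}\rceil}$, and the exponent is sharp (Theorems~\ref{rate} and~\ref{lower}). For special kernels of degree $l$ the same estimator reaches $a_{n^{2l}}$ (Example~\ref{HL}).
\item No single estimator is efficient for all $P$ and all $k$ (Theorem~\ref{price}).
\item Under linear tilts of the kernel, normal dimension $k$ occurs only on a $k$-rectifiable set (Theorem~\ref{strata}).
\end{itemize}
We do not treat matrix normalizations, and the lower bound of Theorem~\ref{lower} is proved for $d=l=1$.

Asymptotic normality of convex $M$-estimators for twice differentiable $U$ is due to Haberman \cite{Haberman}, Niemiro \cite{Niemiro}, and Hjort and Pollard \cite{HP}. See Bose \cite{Bose} for $l\ge2$ and Brunel \cite{Brunel} for constraints. Multivariate non-normal limits under scaling conditions on $U$ were obtained by Geyer \cite{Geyer}, Knight \cite{Knight} and El Bantli \cite{ElBantli}. Proposition~\ref{structure} serves only as a tool. It combines their line of argument with McCann's uniqueness theorem \cite{McCann}. Inverting the gradient of a convex criterion is the viewpoint of Koltchinskii \cite{Kolt}.

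Theorem~\ref{main}(3) rests on H\'ajek's convolution theorem \cite{Hajek,VW}. Our contribution is to identify $\mathcal S$ and to attain the bound. If all local alternatives are admitted, non-differentiable parameters have in general no regular estimators \cite{Hirano}.

It is classical that a singularity of a density of known form can be located very accurately \cite{IH,CH,Dachian}. For unknown densities, Kao, Xu and Zhang \cite{KXZ}, Compton and Valiant \cite{CV}, and Wang and Gao \cite{WG} obtain fast adaptive rates for a center of symmetry under shape restrictions. We assume no density, symmetry or location structure. Estimating a local shape on a scale coarser than $n^{-1/2}$ is also the device behind the numerical bootstrap \cite{HongLi}.

Section~\ref{sec:proof} constructs $\hat m_n$ and proves Proposition~\ref{structure} and Theorem~\ref{main}. Section~\ref{sec:rate} treats rates for $k=0$, Section~\ref{sec:price} the need for information on $k$, and Section~\ref{sec:strata} the exceptional tilts. Section~\ref{sec:ex} contains examples. Two technical lemmas are proved in the Appendix.

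\section{Proof of Theorem~\ref{main}}\label{sec:proof}

Let $B$ be the closed unit ball, $\|f\|_{[r]}:=\sup_{|u|\le r}|f(u)|$, and $f^*(z):=\sup_t(\ip zt-f(t))$. In the proofs we translate the parameter so that $m=0$ and $U_n(0)=U(0)=0$. This changes $U_n^*$ only by an affine function, which will be irrelevant. Put
\[
D(\bx,t):=h(\bx,t)-h(\bx,0)-\ip{g(\bx)}t\ge0 ,
\]
and let $\zeta_n$ and $R_n(t)$ be the $U$-statistics with kernels $g$ and $D(\cdot,t)$. Then $U_n=\ip{\zeta_n}\cdot+R_n$ and $\E R_n=U$. Hence
\begin{equation}\label{shift}
U_n^*(z)=R_n^*(z-\zeta_n),\qquad y\text{ minimizes }U_n-\ip c\cdot\iff y\in\partial R_n^*(c-\zeta_n).
\end{equation}
By Hoeffding's projection \cite[Ch.~5]{Serfling},
\begin{equation}\label{clt}
Z_n:=-\sqrt n\,\zeta_n=n^{-1/2}\sum_{i\le n}\gamma(X_i)+o_P(1)\dto Z .
\end{equation}
Define
\[
W:=U^*,\qquad w(r):=\|W\|_{[r]}=\sup_t\,(r|t|-U(t)),\qquad a(r):=w(r)/r .
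\]
By (A1), $W$ is finite near $0$, positive off $0$, and differentiable at $0$ with $W(0)=0$ and $\nabla W(0)=0$. So $a$ is positive and non-decreasing, and $a(0+)=0$. The precision with which $W$ is observed on the scale $r$ is governed by
\[
\nu_n(r):=\sup_{|t|\le12a(2r)}\frac{\Var R_n(t)}{(w(2r)+U(t))^2},\qquad
\omega_q(r):=\sup_{0<|t|\le12a(2r)}\frac{\|D(\bX,t)\|_q}{|t|}.
\]
Here $\|\cdot\|_q$ is the $L^q$-norm. We write $q'=q/(q-1)$, with $q'=1$ for $q=\infty$.

\begin{lemma}\label{approx}
Assume (A0)--(A2) and $w(2r)<\infty$. There is a constant $C_d$, depending only on $d$, such that for $0<\varepsilon\le1$
\[
\Prob\big(\|R_n^*-W\|_{[r]}>\varepsilon w(2r)\big)\le C_d\,\varepsilon^{-d-2}\nu_n(r).
\]
If $M\in L^q$, $2\le q\le\infty$, and $12a(2r)\le\rho$, then
\begin{equation}\label{nu}
\nu_n(r)\le\frac ln\Big(\frac{6\,\omega_q(r)}r\Big)^{q'},\qquad \omega_q(r)\le2\|M\|_q ,
\end{equation}
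and $\omega_q(0+)=0$ if $q<\infty$.
\end{lemma}

The proof is in the Appendix. We also use the following case of McCann's theorem \cite{McCann}: if $\psi_1,\psi_2$ are finite convex functions on $\R^d$ and $\nabla\psi_1(Z)\deq\nabla\psi_2(Z)$, then $\psi_1-\psi_2$ is constant.

\begin{proof}[Proof of Proposition~\ref{structure}]
\emph{Step 1: $a(\Lambda/\sqrt n)=O(a_n)$ for every $\Lambda>0$.} Put $r=\Lambda/\sqrt n$, and let $t_n$ maximize $r|t|-U(t)$. Then $|t_n|\ge a(r)$ and
\[
2r|t_n|-w(2r)\le U(t_n)\le r|t_n| ,
\]
so $|t_n|\le2a(2r)$. Therefore $\Var R_n(t_n)\le l\,\omega_2(r)^2|t_n|^2/n=o(|t_n|^2/n)$, and
\[
\sqrt n\,U_n(t_n)/|t_n|\le-\ip{Z_n}{t_n/|t_n|}+\Lambda+o_P(1).
\]
By \eqref{clt} and (A3), the right side is at most $-1$ with a probability that stays bounded away from zero. When this happens and $m_n$ is a minimizer,
\[
-|\zeta_n||m_n|\le U_n(m_n)\le U_n(t_n)\le-|t_n|/\sqrt n ,
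\]
so that $|t_n|/a_n\le|Z_n||m_n|/a_n$. The last expression is tight, and $|t_n|/a_n$ is not random. Hence $|t_n|=O(a_n)$.

\emph{Step 2: convergence of the conjugates.} Put $\lambda_n=a_n/\sqrt n$ and $W_n(u)=W(u/\sqrt n)/\lambda_n$. By Step 1 these convex functions are eventually bounded on every ball. So every subsequence has a further subsequence along which $W_n\to\psi$ locally uniformly, with $\psi$ finite, convex, non-negative and $\psi(0)=0$.

By \eqref{nu} with $q=2$ we have $\nu_n(\Lambda/\sqrt n)\to0$. Lemma~\ref{approx} and Step 1 then show that $\hat W_n(u):=R_n^*(u/\sqrt n)/\lambda_n$ also converges to $\psi$, locally uniformly in probability. By \eqref{shift}, $m_n/a_n\in\partial\hat W_n(Z_n)$. Lemma~\ref{subgrad} in the Appendix gives
\begin{equation}\label{rep}
m_n/a_n=\nabla\psi(Z_n)+o_P(1).
\end{equation}
Thus $Y\deq\nabla\psi(Z)$, and $\psi\not\equiv0$. By McCann's theorem $\psi$ is unique, so the whole sequence $W_n$ converges.

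\emph{Step 3: homogeneity.} For $c>0$ and $n'=\lceil n/c^2\rceil$ we have $W_n(u\sqrt{n/n'})=(\lambda_{n'}/\lambda_n)W_{n'}(u)$. The left side tends to $\psi(cu)$, and $W_{n'}(u)\to\psi(u)$. Neither limit vanishes identically, so $\psi(cu)=\kappa(c)\psi(u)$ with $0<\kappa(c)<\infty$. The function $\kappa$ is continuous and multiplicative. Hence $\kappa(c)=c^{1+\beta}$, and convexity forces $\beta\ge0$.

Finally let $r\downarrow0$ and $n=\lceil r^{-2}\rceil$. Then $W(r\,\cdot)/\lambda_n\to\psi$ locally uniformly, and $w(r)/\lambda_n\to\|\psi\|_{[1]}$. Therefore $a$ is regularly varying at $0$ with index $\beta$, and $a(n^{-1/2})\sim\|\psi\|_{[1]}a_n$.
\end{proof}

Multiplying $a_n$ by a constant, we may assume in the proofs that $\psi$ is \emph{normalized}, i.e.\ $\|\psi\|_{[1]}=1$, and that $a_n=a(n^{-1/2})$. We have shown that
\begin{equation}\label{rv}
\|W(r\,\cdot)/w(r)-\psi\|_{[\Lambda]}\to0\quad(r\downarrow0)\qquad\text{for every }\Lambda .
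\end{equation}
Conversely, under (A0)--(A3), Step 2 shows that \eqref{rv} implies \eqref{conv}.

The next lemma says that a profile can look the same at two points only if their difference lies in $L$.

\begin{lemma}\label{spine}
For a profile $\psi$ and $v\in\R^d$ the following are equivalent:
\begin{itemize}
\item[(i)] $v\in L$;
\item[(ii)] $\psi(v+\cdot)-\psi$ is affine;
\item[(iii)] $\psi(v+\cdot)-\lambda\psi$ is affine on $B$ for some $\lambda>0$;
\item[(iv)] $\partial_v\psi$ agrees a.e.\ on $B$ with an affine function.
\end{itemize}
For $v\in L$, the affine function in (ii) has gradient $Hv$.
\end{lemma}

\begin{proof}
Let $\mu$ run through the second-order distributional derivatives of $\psi$. Then (i) means that $\partial_v\mu=0$ for all $\mu$. A homogeneous distribution that vanishes near $0$ vanishes everywhere, so (i) and (iv) are equivalent. If (i) holds, then $\partial_v\nabla\psi=Hv$, whence $\nabla\psi(v+\cdot)=\nabla\psi+Hv$ a.e. This gives (ii), the last assertion, and (iii).

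Assume (iii). Then $\mu(v+\cdot)=\lambda\mu$ in the interior of $B$. Euler's relation $\ip u{\nabla\mu}=(\beta-1)\mu$ holds on $\R^d$. Translating it by $v$, we find $\ip{u+v}{\nabla\mu}=(\beta-1)\mu$ in the interior of $B$. Subtraction gives $\partial_v\mu=0$ there, which is (iv).
\end{proof}

\medskip\noindent\textbf{The estimator.} Let $\|\cdot\|$ be the norm of $L^2(B)$, and let $\Pi$ be the orthogonal projection onto the orthogonal complement of the affine functions. The \emph{shape} of a function $f$ is
\[
\sh f:=\Pi f/\|\Pi f\|
\]
if $f$ is bounded on $B$ and $\Pi f\ne0$. Otherwise put $\sh f:=0$. The shape is unchanged if $f$ is multiplied by a positive number or an affine function is added. Set
\[
r_j:=2^{-j}n^{-1/4},\qquad J:=\lceil l\log_2n\rceil .
\]
\begin{itemize}
\item[(a)] \emph{Template.} Put $\tau_n:=\sh U_n^*(r_0\,\cdot)$.
\item[(b)] \emph{Search space.} Consider the quadratic form $\Gamma_n(v):=\|\Pi\partial_v\tau_n\|^2$, with $\Gamma_n:=0$ if $\nabla\tau_n\notin L^2(B)$. Let $\hat L$ be spanned by eigenvectors for its $k$ smallest eigenvalues. Put $\hat N:=\hat\Sigma\hat L^\perp$, where $\hat\Sigma$ is a positive definite consistent estimator of $\Sigma$ (see Remark~\ref{rem:k}). Let $\mathcal G_n$ be the orthogonal projection onto $\hat N$ of the grid $\{u\in n^{-1}\mathbb Z^d:|u|\le1/4\}$.
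\item[(c)] \emph{Matching.} Put $c_0:=0$. For $0\le j<J$, let $c_{j+1}$ minimize
\[
\big\|\sh U_n^*(c+r_j\,\cdot)-\tau_n\big\|\qquad\text{over }c\in c_j+r_j\mathcal G_n .
\]
\item[(d)] \emph{Output.} Let $\hat m_n$ minimize $U_n(t)-\ip{c_J}t$. If there is no minimizer, define $\hat m_n$ arbitrarily.
\end{itemize}
All choices are made measurably. For $k=0$ we have $\hat N=\R^d$, and $\hat\Sigma$ is not needed. For $k=d$ we have $c_J=0$, and $\hat m_n$ minimizes $U_n$. Note that always
\begin{equation}\label{tail}
|c_J-c_j|\le r_j/2,
\end{equation}
and that every $x\in\hat N$ with $|x|\le1/4$ is within $\sqrt d/n$ of $\mathcal G_n$. Put $f_{n,r}:=R_n^*(r\,\cdot)/w(r)$. By \eqref{shift},
\begin{equation}\label{window}
\sh U_n^*(c+r\,\cdot)=\sh f_{n,r}\Big(\frac{c-\zeta_n}r+\cdot\Big).
\end{equation}

\begin{lemma}\label{match}
Let $\psi$ be a profile, $\Lambda\ge1$, $\eta>0$, and $V:=\{v:|v|\le\Lambda,\ \dist(v,L)\le3/4\}$. There is $\varepsilon\in(0,\min\{\eta,1/4\}]$ with the following property. Suppose that
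\[
\|f-\psi\|_{[\Lambda+1]}\le\varepsilon,\qquad\|f_0-\psi\|_{[2]}\le\varepsilon,\qquad|v_0|\le\varepsilon,
\]
and put $\tau:=\sh f_0(v_0+\cdot)$. If $v,v'\in V$ satisfy $\dist(v',L)\le\varepsilon$ and
\[
\|\sh f(v+\cdot)-\tau\|\le\|\sh f(v'+\cdot)-\tau\|,
\]
then $\dist(v,L)\le\eta$.
\end{lemma}

\begin{proof}
Write $v\in V$ as $v_1+v_2$ with $v_1\in L$ and $|v_2|\le3/4$. By Lemma~\ref{spine}, $\Pi\psi(v+\cdot)=\Pi\psi(v_2+\cdot)$. This is non-zero, because a profile is not affine on any neighborhood of $0$. Hence $\sh f_i(v_i+\cdot)\to\sh\psi(v+\cdot)$ whenever $\|f_i-\psi\|_{[\Lambda+1]}\to0$ and $v_i\to v$ in $V$.

Suppose the lemma fails along a sequence $\varepsilon_i\to0$. Passing to a subsequence we get $v\in V$ with $\dist(v,L)\ge\eta$, and $v'\in L$, such that
\[
\|\sh\psi(v+\cdot)-\sh\psi\|\le\|\sh\psi(v'+\cdot)-\sh\psi\|=0 .
\]
This is (iii) of Lemma~\ref{spine}, so $v\in L$, a contradiction.
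\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, part (1)]
The spaces $L$ and $N$ are orthogonal for the inner product $\ip x{\Sigma^{-1}y}$. So $\pi_LZ$ and $\pi_NZ$ are independent. Since $\psi$ is a.s.\ differentiable at $Z$, Lemma~\ref{spine} gives $\nabla\psi(Z)=H\pi_LZ+\nabla\psi(\pi_NZ)$ a.s. For $v\in L$ the affine function $\partial_v\psi$ is homogeneous of degree $\beta$, so $H=0$ unless $\beta=1$.

If $k=d$, then $Y_0=\nabla\psi(0)$ is constant. If $Y_0$ is constant, then $Y$ is normal. If $Y$ is normal, then $Y\deq b+AZ$ with a symmetric positive semidefinite matrix $A$. By McCann's theorem $\nabla\psi$ is then affine, so $k=d$.
\end{proof}

\begin{proof}[Proof of part (2)]
Fix $\Lambda,\delta>0$. By \eqref{nu},
\[
\sum_{j:\ r_j\ge\delta/\sqrt n}\nu_n(\Lambda r_j)\le C(\Lambda,\delta)\,l\,\omega_2(\Lambda r_0)^2\to0 .
\]
By \eqref{rv}, $w(2\Lambda r)/w(r)$ is bounded for small $r$. So Lemma~\ref{approx} and \eqref{rv} yield
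\begin{equation}\label{allscales}
\max\big\{\|f_{n,r_j}-\psi\|_{[\Lambda]}:\ r_j\ge\delta/\sqrt n\big\}\to0\quad\text{in probability}.
\end{equation}

Since $\zeta_n/r_0\to0$, the convex functions $f_{n,r_0}(\cdot-\zeta_n/r_0)$ converge to $\psi$ uniformly on $2B$, in probability. Along a.s.\ convergent subsequences their gradients converge boundedly a.e.\ on $B$ \cite[Thm.~24.5]{Rock}. Hence, in probability,
\[
\Gamma_n(v)\to\Gamma(v):=\|\Pi\partial_v\psi\|^2/\|\Pi\psi\|^2 .
\]
By Lemma~\ref{spine} the null space of $\Gamma$ is $L$. So $\hat L\to L$ and $\hat N\to N$ in probability. Let $c^*$ be the projection of $\zeta_n$ onto $\hat N$ along $\hat L$. Then $c^*=\pi_N\zeta_n+o_P(n^{-1/2})$. Moreover, there is a constant $C_0$ such that, with probability tending to one,
\begin{equation}\label{angle}
|x|\le C_0\dist(x,L)\qquad\text{for all }x\in\hat N .
\end{equation}

We claim that $c_J=c^*+o_P(n^{-1/2})$. Fix $\delta>0$, and choose $\Lambda>1$ so large that the event $\sqrt n\,|c^*-\zeta_n|\le(\Lambda-1)\delta$ has probability at least $1-\delta$ for large $n$. Take $\varepsilon$ from Lemma~\ref{match} with $\eta=1/(16C_0)$. Put $y_j:=(c^*-\zeta_n)/r_j\in\hat L$. For large $n$, the following hold with probability at least $1-2\delta$:
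\begin{itemize}
\item \eqref{angle}, $|\zeta_n|\le\varepsilon r_0$ and $|c^*|\le r_0/4$;
\item $\|f_{n,r_j}-\psi\|_{[\Lambda+1]}\le\varepsilon$, $|y_j|\le\Lambda-1$ and $\dist(y_j,L)\le\varepsilon/2$ whenever $r_j\ge\delta/\sqrt n$.
\end{itemize}
We work on this event and show that, as long as $r_j\ge\delta/\sqrt n$,
\begin{equation}\label{induction}
|c_j-c^*|\le r_j/4\quad\Longrightarrow\quad|c_{j+1}-c^*|\le r_{j+1}/4 .
\end{equation}
For each candidate $c\in c_j+r_j\mathcal G_n$, the offset
\[
v(c):=\frac{c-\zeta_n}{r_j}=\frac{c-c^*}{r_j}+y_j
\]
lies in $V$, because $|c-c^*|\le r_j/2$. One candidate $c'$ is within $r_j\sqrt d/n$ of $c^*$, so $\dist(v(c'),L)\le\varepsilon$ for $n\ge2\sqrt d/\varepsilon$. In view of \eqref{window}, Lemma~\ref{match} applies with $f=f_{n,r_j}$, $f_0=f_{n,r_0}$ and $v_0=-\zeta_n/r_0$. It gives $\dist(v(c_{j+1}),L)\le\eta$. Hence $\dist(c_{j+1}-c^*,L)\le2\eta r_j$, and \eqref{angle} proves \eqref{induction}.

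By induction, $|c_j-c^*|\le r_j/4$ for the first $j$ with $r_j<\delta/\sqrt n$. This $j$ is at most $J$ for large $n$. By \eqref{tail}, $|c_J-c^*|\le\delta/\sqrt n$, and the claim follows.

Consequently
\[
\xi_n:=\sqrt n(c_J-\zeta_n)=\pi_LZ_n+o_P(1).
\]
With probability tending to one, $\hat W_n$ is finite near $\xi_n$. Then the minimizer in (d) exists, and $\hat m_n/a_n\in\partial\hat W_n(\xi_n)$. Because $\beta>0$, the function $\psi$ is differentiable at $0$ with gradient $0$. By Lemma~\ref{spine} it is differentiable at every $v\in L$, with gradient $Hv$. Lemma~\ref{subgrad} now gives
\begin{equation}\label{linear}
\hat m_n/a_n=H\pi_LZ_n+o_P(1).
\end{equation}
Together with \eqref{rep} and \eqref{clt} this proves (2).
\end{proof}

\begin{proof}[Proof of part (3)]
Let $s$ be bounded and centered, and put $v:=\E[s(X_1)\gamma(X_1)]$. Under $P_{n,s}$ the mean function is
\[
\E\Big[\prod_{i\le l}\big(1+s(X_i)/\sqrt n\big)\big(\ip{g(\bX)}t+D(\bX,t)\big)\Big]=-\ip{v_n}t/\sqrt n+\tilde U_n(t).
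\]
Here $v_n\to v$. Since $D\ge0$, the convex function $\tilde U_n$ satisfies $\theta_n^{-1}U\le\tilde U_n\le\theta_nU$ with $\theta_n\to1$. Thus
\[
\theta_nW(z/\theta_n)\le\tilde U_n^*(z)\le\theta_n^{-1}W(\theta_nz),
\]
and $\tilde U_n^*(\cdot/\sqrt n)/\lambda_n\to\psi$ locally uniformly. Since $m_{n,s}\in\partial\tilde U_n^*(v_n/\sqrt n)$, the sequence $m_{n,s}/a_n$ is bounded. If $v\in L$, it converges to $Hv$.

The laws $P_{n,s}^n$ are contiguous to $P^n$, so \eqref{rep} and \eqref{linear} remain valid under them. By Le Cam's third lemma, $Z_n\dto Z+v$ under $P_{n,s}$. If $v\in L$, it follows that
\[
\frac{m_n-m_{n,s}}{a_n}\dto\nabla\psi(Z+v)-Hv=\nabla\psi(Z),\qquad
\frac{\hat m_n-m_{n,s}}{a_n}\dto H\pi_L(Z+v)-Hv=G .
\]
Conversely, let $s\in\mathcal S$, and let $b$ be a limit point of $m_{n,s}/a_n$. Then $\nabla\psi(Z+v)-b\deq\nabla\psi(Z)$. By McCann's theorem $\psi(v+\cdot)-\psi$ is affine, so $v\in L$. This identifies $\mathcal S$ and shows that $\hat m_n$ is regular.

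The experiments $(P_{n,s}^n)_{s\in\mathcal S}$ are indexed by a linear space and are locally asymptotically normal, with the inner product of $L^2(P)$. We use the convolution theorem in the following form \cite[Thm.~3.11.2]{VW}. Suppose that $(m_{n,s}-m)/a_n\to\E[\chi s]$ for all $s\in\mathcal S$, where the coordinates of $\chi$ lie in the closure of $\mathcal S$. Then every regular limit law has $\mathcal N(0,\E\chi\chi^\top)$ as a convolution factor.

We may take $\chi=H\pi_L\gamma$. Indeed, $\mathcal S$ consists of the bounded centered functions orthogonal to the finitely many coordinates of $\pi_N\gamma$. Its closure therefore consists of all centered $L^2$-functions orthogonal to them. The coordinates of $\chi$ are such functions, since $\pi_L\gamma$ and $\pi_N\gamma$ are uncorrelated. Finally, $\E\chi\chi^\top=\Cov G$.
\end{proof}

\begin{remark}\label{rem:k}
(1) Let $\hat g_i$ be the average, over all $\bi$ containing $i$, of the least-norm subgradient of $h(\bX_\bi,\cdot)$ at $m_n$. Then $\hat\Sigma=l^2n^{-1}\sum_i\hat g_i\hat g_i^\top+n^{-1}I$ is consistent. To see this, first replace $m_n$ by $m$. Then $\E|l\hat g_i+\gamma(X_i)|^2=O(1/n)$, and consistency follows. On $\{|m_n-m|<\delta\}$, the replacement changes the $\hat g_i$ in mean square by at most the $U$-statistic of the squared Lipschitz constant of $D(\bx,\cdot)$ on $\delta B$. Its mean tends to $0$ with $\delta$, by dominated convergence.

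(2) Instead of $k$, it suffices to know a number $\vartheta>0$ smaller than all positive eigenvalues of $\Gamma$. The number of eigenvalues of $\Gamma_n$ below $\vartheta$ then equals $k$ with probability tending to one.

(3) The gain has a price outside $\mathcal S$. If $v=\E[s\gamma]\notin L$ and $\psi$ is differentiable at $v$, the proof of part (3) gives $(\hat m_n-m_{n,s})/a_n\dto G-\nabla\psi(\pi_Nv)$ under $P_{n,s}$.
\end{remark}

\section{Rates of convergence for normal dimension zero}\label{sec:rate}

In this section $k=0$, and $\beta=0$ is allowed. For $v\in L$, the variable $\ip v{\nabla\psi(Z)}=\partial_v\psi(Z)$ is normal. So $k=0$ whenever no projection $\ip vY$ with $v\ne0$ is normal. On the line, $k=0$ for every non-normal limit.

For a normalized profile $\psi$ and $\varepsilon,r_*>0$, consider the condition
\begin{equation}\label{near}
w(r)<\infty\quad\text{and}\quad\|W(r\,\cdot)/w(r)-\psi\|_{[4]}\le\varepsilon\qquad\text{for }0<r\le r_* .
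\end{equation}
By \eqref{rv}, it holds for small $r_*$ throughout the domain of attraction. The following bound shows that the matching continues to work down to the scale at which $R_n$ ceases to concentrate.

\begin{proposition}\label{oracle}
Let $\psi$ be a normalized profile with $L=\{0\}$. There are $\varepsilon_0,C,n_0$, depending only on $\psi$, with the following property. If (A0)--(A2) hold and \eqref{near} holds with $\varepsilon=\varepsilon_0$, then for $n\ge\max\{n_0,l,r_*^{-4}\}$ and $0\le j\le J$,
\[
\Prob\big(|\hat m_n-m|>Ca(r_j)\big)\le C\sum_{i=0}^j\nu_n(2r_i)+\frac{Cl\,\E M^2}{\sqrt n}.
\]
\end{proposition}

\begin{proof}
Take $\varepsilon$ from Lemma~\ref{match} with $\Lambda=1$ and $\eta=1/8$, and put $\varepsilon_0=\varepsilon/2$. By \eqref{near}, $w(4r)\le(4^{1+\beta}+1)w(r)$ for $r\le r_*$. Apply Lemma~\ref{approx} with the radii $2r_i$, and Chebyshev's inequality with $\E|\zeta_n|^2\le l\,\E M^2/n$. Outside an event whose probability is bounded as asserted, we obtain
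\[
|\zeta_n|\le\varepsilon r_0,\qquad\|f_{n,r_i}-\psi\|_{[2]}\le\varepsilon\quad(0\le i\le j).
\]
The argument for \eqref{induction} now applies with $c^*=\zeta_n$, $y_i=0$ and $\dist(x,L)=|x|$. For $n\ge2\sqrt d/\varepsilon$ it gives $|c_j-\zeta_n|\le r_j/4$. By \eqref{tail}, the point $\xi=(c_J-\zeta_n)/r_j$ satisfies $|\xi|\le3/4$. By \eqref{shift}, $\hat m_n/a(r_j)\in\partial f_{n,r_j}(\xi)$. Since $0\le f_{n,r_j}\le2^{1+\beta}+1$ on $2B$, such a subgradient exists and has norm at most $2^{1+\beta}+1$.
\end{proof}

For fixed $l$, let $\mathcal P_q(\psi,\varepsilon,r_*,\kappa)$ be the class of pairs $(P,h)$ that satisfy (A0)--(A2) and \eqref{near}, with $\rho\ge12a(4r_*)$ and $\|M\|_q\le\kappa$. In statements about this class, $m$ and the function $a$ depend on the pair.

\begin{theorem}\label{rate}
Let $2\le q\le\infty$.
\begin{itemize}
\item[(1)] Assume (A0)--(A3) and \eqref{conv}, with $k=0$ and $M\in L^q$. Then
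\[
\hat m_n-m=O_P\big(a_{\lceil n^{2-2/q}\rceil}\big).
\]
If $q<\infty$ and $\beta>0$, then $O_P$ may be replaced by $o_P$.
\item[(2)] Let $\psi$ be a normalized profile with $L=\{0\}$, and let $\varepsilon\le\varepsilon_0$. Then
\[
\lim_{\lambda\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P_q(\psi,\varepsilon,r_*,\kappa)}\Prob\big(|\hat m_n-m|>\lambda\,a(n^{-1/q'})\big)=0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\lambda>0$. For large $n$ there is $j\le J$ with $r_j\le\lambda n^{-1/q'}<2r_j$. Insert \eqref{nu} into Proposition~\ref{oracle} and sum the geometric series. With $C'$ depending only on $\psi$,
\[
\Prob\big(|\hat m_n-m|>Ca(\lambda n^{-1/q'})\big)\le C'l\Big(\frac{\omega_q(2r_0)}\lambda\Big)^{q'}+\frac{Cl\,\E M^2}{\sqrt n}.
\]
On the class in (2) we have $\omega_q(2r_0)\le2\kappa$. By \eqref{near}, also $a(\lambda r)\le C_\lambda a(r)$ for small $r$, uniformly on the class. This proves (2).

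Since $a(n^{-1/q'})\sim a_{\lceil n^{2-2/q}\rceil}$, the first assertion of (1) follows. If $q<\infty$, then $\omega_q(2r_0)\to0$, so the probability above tends to $0$ for every $\lambda>0$. As $a(\lambda r)\sim\lambda^\beta a(r)$, the second assertion follows on letting $\lambda\downarrow0$.
\end{proof}

The exponent cannot be improved, for any $q$ and any limit type on the line. Consider the weighted median: $d=l=1$, $\mathcal X=[0,\infty)\times\R$ and $h((y,x),t)=y|t-x|/2$.

\begin{theorem}\label{lower}
Let $\psi$ be a normalized profile on $\R$, $2\le q\le\infty$ and $\varepsilon>0$. There are $r_*,c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_P\ \Prob\big(|T_n-m|\ge c\,a(n^{-1/q'})\big)\ge\tfrac14 .
\]
The infimum is over all estimators. The supremum is over those $P$ with $(P,h)\in\mathcal P_q(\psi,\varepsilon,r_*,1)$ that satisfy (A3) and \eqref{conv} with profile $\psi$.
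\end{theorem}

\begin{proof}
By reflection we may assume $\psi(1)=1$. On $(-1/2,1/2)$ put
\[
Q_0(z):=\frac{\psi'(z)+z|z|^\beta}{\log(1/|z|)}\quad(z\ne0),\qquad Q_0(0):=0 .
\]
This function is strictly increasing and continuous, and $W_0(z):=\int_0^zQ_0$ satisfies \eqref{rv}. Put $p=1/(2n)$, $b=p^{1/q'}/2$, $I=(-b,b)$, and $\Delta=\eta Q_0(b)$ with a small $\eta\in(0,1/2]$. Define
\[
Q_1:=\min\{Q_0+\Delta,\ Q_0(b)\}\ \text{ on }I,\qquad Q_1:=Q_0\ \text{ off }I .
\]
Then $Q_1$ is non-decreasing, $0\le Q_1-Q_0\le\Delta$, and $Q_1=Q_0+\Delta$ near $0$.

Define $P_i$, $i=0,1$, as follows. With probability $p$, draw $z$ uniformly from $I$ and set $y=2b/p$. Otherwise draw $z$ uniformly from $(-1/2,1/2)\setminus I$ and set $y=(1-2b)/(1-p)\le1$. In both cases set $x=Q_i(z)$. Since $M\le y/2$, the choice of $b$ gives $\|M\|_q\le1$.

The mean function under $P_i$ is that of the unweighted median of $Q_i(z)$, with $z$ uniform on $(-1/2,1/2)$. So the minimizers are $0$ and $\Delta$, and the centered conjugates are $W_0$ and $W_1(z)=\int_0^z(Q_1-\Delta)$. These agree near $0$. Both pairs therefore satisfy (A0)--(A3) and \eqref{conv} with profile $\psi$.

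We check \eqref{near} for $P_1$, uniformly in $n$. Let $w_0,a_0$ belong to $W_0$. Choose $r_*$ so small that $W_0$ satisfies \eqref{near} with $\varepsilon/2$, and that $w_0(8r)\le Cw_0(r)<\infty$ for $r\le r_*$, where $C=C(\psi)$. Let $r\le r_*$. If $Q_0(4r)\le(1-\eta)Q_0(b)$, then $W_1=W_0$ on $[-4r,4r]$. Otherwise
\[
\Delta\le2\eta Q_0(4r)\le2\eta\,W_0(8r)/(4r),
\]
and hence $\|W_1-W_0\|_{[4r]}\le4r\Delta\le2C\eta\,w_0(r)$. For small $\eta$, depending only on $\psi$ and $\varepsilon$, it follows that $W_1$ satisfies \eqref{near} and that its function $a$ is at most $2a_0$ on $(0,r_*]$.

The measures $P_0^n$ and $P_1^n$ have a common component of mass $(1-p)^n\ge1/2$. So any $T_n$ has an error of at least $\Delta/2$ with probability at least $1/4$ under one of them. Finally, for large $n$,
\[
\Delta\ge\eta W_0(b)/b\ge\eta\,a_0(b)/2\ge c'a_0(n^{-1/q'}),
\]
by regular variation.
\end{proof}

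For $\beta=0$ the construction has $a_0(r)\asymp1/\log(1/r)$. In that case no estimator improves uniformly on the order of $a_n$. This is why slowly varying normalizations are excluded from Theorem~\ref{main}.

\section{Information on the normal dimension is necessary}\label{sec:price}

One would like a single estimator that is efficient for every $k$. Already for the median there is none. Let $\mathcal F$ be the set of step densities on $[0,1]$ with values in $(1/2,2)$ and a jump at their median $m(f)$. For these, $k=0$ and $a_n=n^{-1/2}$, so efficiency requires an error $o_P(n^{-1/2})$.

\begin{theorem}\label{price}
Suppose that $\sqrt n(T_n-m(f))\to0$ in probability under every $f\in\mathcal F$. Then there is a density $f$, positive and continuous at its median, under which $\sqrt n\,|T_n-m(f)|\to\infty$ in probability along a subsequence.
\end{theorem}

Under this $f$ the sample median is asymptotically normal with rate $n^{-1/2}$. The argument is of the kind familiar from the theory of superefficiency \cite{LeCam}.

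\begin{proof}
We construct integers $1=n_0<n_1<\dots$ and densities $f_j\in\mathcal F$ with medians $\mu_1<\mu_2<\dots$, such that $f_j$ is constant on $(\mu_j,1)$. Start with a two-valued $f_1\in\mathcal F$ with values in $[3/4,3/2]$. Given $f_j$, put
\[
f_{j,n}(x):=f_j(x)\big(1+jn^{-1/2}\sign(x-\mu_j)\big).
\]
For large $n$ this is a density, and its median satisfies
\[
\sqrt n\,(m(f_{j,n})-\mu_j)\to j/(2f_j(\mu_j+))>j/4 .
\]
By contiguity, $\sqrt n(T_n-\mu_j)\to0$ in probability under $f_{j,n}$ as well. Choose $n_j$ so large that, with $\mu_{j+1}:=m(f_{j,n_j})$,
\[
\Prob\big(\sqrt{n_j}\,|T_{n_j}-\mu_{j+1}|\ge j/5\big)\ge1-1/j\qquad\text{under }f_{j,n_j}.
\]
Obtain $f_{j+1}$ from $f_{j,n_j}$ by moving a little mass uniformly from $(0,\mu_j)$ to $(\mu_j,\mu_{j+1})$. This keeps the median at $\mu_{j+1}$ and creates a jump there. Taking $n_j$ large and the mass small, we can arrange that
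\[
\|f_{j+1}-f_{j,n_j}\|_\infty\le n_j^{-2},\qquad\|f_{j+1}-f_j\|_\infty\le2^{-j}n_{j-1}^{-2}/10 .
\]

The $f_j$ converge uniformly to a density $f$ with values in $(1/2,2)$, and $\|f-f_{j,n_j}\|_\infty\le2n_j^{-2}$. So the laws of samples of size $n_j$ from $f$ and $f_{j,n_j}$ are within $2/n_j$ in total variation, and $m(f)-\mu_{j+1}=O(n_j^{-2})$. This gives the divergence. Finally, $m(f)>\mu_j$ for all $j$. Thus every $f_j$ is continuous at $m(f)$, and so is $f$.
\end{proof}

\section{Exceptional levels}\label{sec:strata}

The rigidity that allows the translation to be recovered also makes non-normal limits rare. For $z\in\R^d$ consider the tilted kernel $h_z(\bx,t)=h(\bx,t)-\ip zt$. Its minimizers $m(z)$ are the $M$-quantiles of \cite{Kolt}. Let $E_k$ be the set of $z$ for which $(P,h_z)$ satisfies (A1)--(A3) and \eqref{conv}, for some sequence $(a_n)$ and with normal dimension $k$. The sequence and the limit may depend on $z$ in any way.

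\begin{theorem}\label{strata}
Assume (A0). The set $E_k$ is contained in a countable union of graphs of Lipschitz maps over $k$-dimensional subspaces. In particular, $E_0$ is countable, and the set of $z\in E_0\cup\dots\cup E_d$ with a non-normal limit has Hausdorff dimension at most $d-1$.
\end{theorem}

The proof follows the pattern of stratification arguments in geometric measure theory; compare \cite{AAC,White}.

\begin{proof}
For $z\in E_k$ the centered conjugate is $W_z(u)=U^*(z+u)-U^*(z)-\ip{m(z)}u$. Put $F_{z,r}:=W_z(r\,\cdot)/\|W_z\|_{[r]}$. By \eqref{rv}, $F_{z,r}$ converges, as $r\downarrow0$, to a normalized profile with $\dim L=k$.

For each such profile $\psi$, let $\varepsilon(\psi)$ be given by Lemma~\ref{match} with $\Lambda=1$ and $\eta=1/4$. These profiles form a separable metric space under $\|\cdot\|_{[2]}$. So countably many open balls with centers $\psi_i$ and radii $\varepsilon(\psi_i)$ cover them. Consequently $E_k$ is covered by the sets
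\[
A_{i,p}:=\{z\in E_k:\ \|F_{z,r}-\psi_i\|_{[2]}\le\varepsilon(\psi_i)\text{ for all }r\le1/p\},\qquad i,p\in\mathbb N .
\]

Let $z,z'\in A_{i,p}$ with $0<r:=2|z'-z|\le1/p$, and put $v=(z'-z)/r$. Both $\sh F_{z,r}(v+\cdot)$ and $\sh F_{z',r}$ equal $\sh U^*(z'+r\,\cdot)$. Apply Lemma~\ref{match} with $f=F_{z,r}$, $f_0=F_{z',r}$ and $v_0=v'=0$. It gives $\dist(v,L_i)\le1/4$, where $L_i$ is the space belonging to $\psi_i$. That is,
\[
\dist(z'-z,L_i)\le|z'-z|/2 .
\]
Hence every subset of $A_{i,p}$ of diameter at most $1/(2p)$ is the graph of a Lipschitz map on a subset of $L_i$. The map extends to all of $L_i$ by Kirszbraun's theorem. For the last assertion, note that $k=d$ makes $\nabla\psi$ affine and the limit normal.
\end{proof}

\section{Examples in statistics}\label{sec:ex}

Suppose that $(U(m+\delta t)-U(m))/\delta^{1+\alpha}\to\Psi(t)$ as $\delta\downarrow0$, where $\alpha>0$ and $\Psi$ is finite and positive off $0$. Then the conjugates converge locally uniformly \cite[Thms.~7.17 and 11.34]{RW}. So under (A0)--(A3), \eqref{conv} holds with
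\[
a_n=n^{-1/(2\alpha)},\qquad\psi=\Psi^*,\qquad\beta=1/\alpha .
\]

\begin{example}[$U$-quantiles]
Let $d=1$ and $h(\bx,t)=|t-\varphi(\bx)|/2$, with $\varphi$ symmetric and measurable. The tilt $z=p-1/2$ yields the $p$-quantile of $\varphi(\bX)$. By Theorem~\ref{strata}, whatever $P$ and $\varphi$ are, there are at most countably many levels $p$ at which (A1) and (A3) hold and the empirical $U$-quantile has a non-normal limit \eqref{conv}. At each of these levels, $\hat m_n-m=O_P(a_{n^2})$ by Theorem~\ref{rate}.
\end{example}

\begin{example}[$L_1$-regression]
Let $y=\ip xm+e$. The regressor $x$ is bounded, its first coordinate is $1$, and $\E xx^\top$ is non-singular. The error $e$ is independent of $x$, and its distribution function satisfies
\[
F(\pm\delta)-\tfrac12\sim\pm c_\pm\delta^\alpha\quad(\delta\downarrow0),\qquad c_\pm>0 .
\]
This is the situation of Knight \cite{Knight}. With $h=|y-\ip xt|/2$,
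\[
\Psi(t)=(1+\alpha)^{-1}\E\big[c_+\ip xt_+^{1+\alpha}+c_-\ip xt_-^{1+\alpha}\big].
\]
Suppose that $\alpha\ne1$ or $c_+\ne c_-$. We show that $k=0$. If $v\in L$, then $\nabla\psi(\pm v)=\pm Hv$, and so $\nabla\Psi(\pm Hv)=\pm v$. Adding the first coordinates of these two equations gives $(c_+-c_-)\E|\ip x{Hv}|^\alpha=0$. Thus $Hv=0$ if $c_+\ne c_-$. If $\alpha\ne1$, then $H=0$ anyway. In both cases $v=\nabla\Psi(0)=0$.

Since $M$ is bounded, $\hat m_n$ estimates all coefficients at the rate $n^{-1/\alpha}$, against $n^{-1/(2\alpha)}$ for the $L_1$-estimator. No knowledge of $\alpha$ or $c_\pm$ is used. For a jump of the error density the rate is $1/n$, as in the parametric models of \cite{CH}.
\end{example}

\begin{example}[Hodges--Lehmann estimators]\label{HL}
Let $d=1$ and $h(\bx,t)=|t-\bar x|/2$, where $\bar x$ is the mean of $x_1,\dots,x_l$. Let $X_1-m$ have density $\frac\theta2|x|^{\theta-1}$ on $[-1,1]$, with $0<\theta<1/l$, and take $m=0$.

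For $j\le l$, scaling and monotone convergence show that the $j$-fold convolution of this density is bounded by $C_j|x|^{j\theta-1}$ and is asymptotic to it at $0$. Hence $\alpha=l\theta<1$, $k=0$, $a(r)\asymp r^{1/(l\theta)}$ and $a_n\asymp n^{-1/(2l\theta)}$.

We have $0\le D(\bx,t)\le|t|\,1_{\{|\bar x|\le|t|\}}$. So $\E[D(\bX,t)\mid X_1,\dots,X_j]\le C|t|^{1+(l-j)\theta}$, and the second moment of this conditional expectation is at most $C|t|^{2+(2l-j)\theta}$. Hoeffding's variance formula gives
\[
\nu_n(r)\le C\sum_{j=1}^l(nr^{1/l})^{-j}.
\]
Proposition~\ref{oracle}, with $r_j\asymp\lambda n^{-l}$ and $\lambda$ large, now yields
\[
\hat m_n-m=O_P(n^{-1/\theta})=O_P(a_{n^{2l}}).
\]
This is the rate attainable when the density is known up to location \cite[Ch.~VI]{IH}.
\end{example}

\begin{example}[A surviving normal component]
Let $d=2$, $l=1$ and $h(x,t)=|t_1-x_1|/2+(t_2-x_2)^2/2$. Suppose that $x_1$ has a density with distinct positive one-sided limits at its median, that $\E x_2^2<\infty$, and that (A3) holds. Then $a_n=n^{-1/2}$, $L=\{0\}\times\R$, and
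\[
G=(0,\ Z_2-\E[Z_2\mid Z_1]).
\]
The first coordinate of the error disappears. The variance of the second is multiplied by $1-\varrho^2$, where $\varrho$ is the correlation of $x_2$ with the sign of $x_1$ minus its median. All tilts $(0,z_2)$ belong to $E_1$, so the dimension bound in Theorem~\ref{strata} is attained.
\end{example}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{approx}]
Put $b=w(2r)$ and $\delta=\varepsilon/14$. We have $U(t)\ge2r|t|-b$. So $K:=\{U\le2b\}$ is a compact convex neighborhood of $0$, on which $|t|\le3a(2r)$. Put $K':=2(K-K)$. Then $K\subset K'$, and $|t|\le12a(2r)$ on $K'$. The inequality of Rogers and Shephard \cite{RS}, $\operatorname{vol}(K-K)\le\binom{2d}d\operatorname{vol}K$, gives $\operatorname{vol}K'\le8^d\operatorname{vol}K$.

Call $t\in K'$ \emph{good} if $|R_n(t)-U(t)|\le\delta(b+U(t))$. By Chebyshev's inequality, each $t$ fails to be good with probability at most $\delta^{-2}\nu_n(r)$. By Fubini's theorem and Markov's inequality, the points that are not good have volume less than $\frac12\delta^d\operatorname{vol}K$, except on an event of probability at most $2\cdot8^d\delta^{-d-2}\nu_n(r)$. We work off that event. Comparing volumes shows that for every $t_1\in K'$ there is $t_0\in K$ such that
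\begin{equation}\label{good}
t_0\quad\text{and}\quad t:=(1-\delta)t_1+\delta t_0\quad\text{are both good}.
\end{equation}

Fix $|z|\le r$, and consider the concave functions $\phi=\ip z\cdot-U$ and $\phi_n=\ip z\cdot-R_n$. We have $\phi\le r|\cdot|-U\le(b-U)/2$, that is,
\begin{equation}\label{Ub}
U\le b-2\phi .
\end{equation}
In particular $0\le W(z)\le b/2$. On $K$ we have $\phi\ge-\frac72b$. At good points of $K$ we have $|\phi_n-\phi|\le3\delta b$, and therefore $\phi_n\ge-4b$.

\emph{Lower bound.} Let $t_1$ maximize $\phi$. By \eqref{Ub}, $t_1\in K$. With $t\in K$ from \eqref{good},
\[
R_n^*(z)\ge\phi_n(t)\ge(1-\delta)W(z)-\tfrac72\delta b-3\delta b\ge W(z)-7\delta b .
\]

\emph{Upper bound.} Let $t_1\in K'$ satisfy $\phi_n(t_1)\ge0$, and choose $t_0,t$ as in \eqref{good}. By concavity, goodness and \eqref{Ub},
\begin{equation}\label{up}
(1-\delta)\phi_n(t_1)-4\delta b\le\phi_n(t)\le(1-2\delta)\phi(t)+2\delta b .
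\end{equation}
Since $\delta\le1/14$, this gives $\phi(t)\ge-b/2$, so $t\in K$ by \eqref{Ub}. Hence $t_1=(t-\delta t_0)/(1-\delta)$ lies in $(1-\delta)^{-1}(K-K)$, which is in the interior of $K'$. Thus the convex set $\{\phi_n\ge0\}$, which contains $0$, does not meet the boundary of $K'$. It is therefore contained in $K'$. Now \eqref{up} yields
\[
R_n^*(z)\le W(z)+6\delta b/(1-\delta)\le W(z)+7\delta b .
\]
This proves the first assertion.

For the second, recall that $\Var R_n(t)\le(l/n)\E D(\bX,t)^2$ \cite[p.~183]{Serfling}. By H\"older's inequality,
\[
\E D(\bX,t)^2\le U(t)^{2-q'}\|D(\bX,t)\|_q^{q'} .
\]
Hence $\nu_n(r)\le(l/n)\big(12a(2r)\omega_q(r)/b\big)^{q'}$, which is the first inequality in \eqref{nu}. The second follows from $D(\bX,t)\le2M|t|$ for $|t|\le\rho$. Finally, $\sup_{0<|t|\le\delta}D(\bX,t)/|t|\to0$ a.s.\ as $\delta\downarrow0$. So $\omega_q(0+)=0$ for $q<\infty$, by dominated convergence.
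\end{proof}

\begin{lemma}\label{subgrad}
Let $\psi$ be a finite convex function, and let $f_n$ be random convex functions with $\|f_n-\psi\|_{[\Lambda]}\to0$ in probability for every $\Lambda$. Let $\xi_n\dto\xi$, where $\psi$ is a.s.\ differentiable at $\xi$. If $y_n\in\partial f_n(\xi_n)$ with probability tending to one, then $y_n=\nabla\psi(\xi_n)+o_P(1)$.
\end{lemma}

\begin{proof}
For a unit vector $e$ and $\delta>0$, the subgradient inequality gives
\[
\ip{y_n-\nabla\psi(\xi_n)}e\le\frac{\psi(\xi_n+\delta e)-\psi(\xi_n)}\delta-\ip{\nabla\psi(\xi_n)}e+o_P(1).
\]
The map $\nabla\psi$ is continuous at every point of differentiability \cite[Thm.~24.5]{Rock}. So the right side converges in distribution to the same expression with $\xi$ in place of $\xi_n$. That expression tends to $0$ a.s.\ as $\delta\downarrow0$. Apply this to the coordinate vectors and their negatives.
\end{proof}

\end{document}
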